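# Refinement Proofs with Spare Permissions instead of Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement proofs in concurrent separation logic typically contain two kinds of ghost state: the variables of an abstract model, and auxiliary variables that connect the model to the local states of threads. We ask whether, in the ghost-lock logic of Bílý, Matheja, and Müller, the second kind can be replaced by fractional permissions to *spare cells*, which the program neither reads nor writes.

We answer this question for programs with $n$ threads and $\ell$ locks whose heap accesses and critical regions are marked by ghost-lock blocks, relative to an expressive assertion language with variable permission amounts. Every such program that updates its model correctly has a proof with $2n+\ell$ spare cells. For $n\ge2$, this number is optimal in the worst case. For terminating programs without locks and allocation, the optimal number is $n+1$. If safety does not depend on any correlation between local and shared state, then one cell suffices for every valid postcondition, and two suffice without the conjunction rule. These numbers are optimal as well, so the conjunction rule is not admissible.

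## 1 Introduction

Concurrent separation logic (CSL) verifies each thread in isolation and describes shared state by lock invariants. Bílý, Matheja, and Müller [1] use it to prove that a program refines a transition system. They store the state of this model in the heap, protect it by a *ghost lock*, and check every atomic `Next` block against the model's transition relation.

To pass this check, a thread usually has to relate the model to its own control point and local variables, which a lock invariant cannot mention. The standard remedy, due to Owicki and Gries [2], is to add auxiliary variables and the code that updates them. The running example of [1] uses two. To our knowledge, existing completeness theorems for such logics, from Owicki's [3] to the recent one for Iris [4], all rely on auxiliary variables or a dedicated mechanism for ghost state.

However, the logic of [1] contains another quantity that a proof may change: the fraction of a cell that the ghost lock owns. In this paper, we ask whether this freedom can replace auxiliary variables, and how many cells it takes.

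We consider $n$ sequential threads and $\ell$ locks. Heap accesses occur inside `Next` blocks, and critical regions begin and end with an empty block. The updates of the model's own variables are given. Assertions are semantic and may use variable permission amounts. In this setting, the answer has three parts:

1. *General programs.* Every correct program has a proof with $2n+\ell$ spare cells. For $n\ge2$, some programs need that many.
2. *Terminating programs.* If the program terminates and does not allocate, $n+1+\ell$ cells suffice. This is optimal for $n\ge2$ and $\ell=0$.
3. *Postconditions.* Suppose that the blocks remain safe when local states and heaps are combined freely. Then one cell suffices for every valid postcondition, whatever $n$ and $\ell$ are. Without the conjunction rule, two suffice. Both numbers are optimal.

*Approach.* A thread's permissions to $k$ spare cells form a vector in $[0,1]^k$. The ghost lock keeps the complement of the sum of these vectors. A thread that acquires the ghost lock may discard all cases in which it would own more than a full permission. We choose the vectors so that the remaining cases are real executions. For the lower bounds, we show that with too few cells, a proof cannot prevent a thread from acting on a local state that it is not in.

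*Contributions.* For the programs described above:

- We characterize derivability by certificates that record how a proof distributes the heap (Sec. 4.1).
- We prove completeness without auxiliary variables, with the three bounds (Sec. 4.2 and 4.3).
- We prove the matching lower bounds and show that the conjunction rule cannot be eliminated (Sec. 5).

## 2 Overview

This section illustrates the encodings on two examples. Spare cells always store $0$, and $z^\rho$ abbreviates $z\overset{\rho}{\mapsto}0$.

*Replacing an Auxiliary Variable.* In the running example of [1], the thread that prints even numbers counts its iterations in a local variable $c$. Its loop invariant owns half of a ghost variable `lastEven` with value $2c-1$, and a lock invariant owns the other half. Let $q(c)=1/(c+2)$, and replace the two halves by

$$z_1^{\,q(c)}*z_2^{\,1-q(c)}\qquad\text{and}\qquad z_1^{\,1-q(e)}*z_2^{\,q(e)}.$$

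The lock invariant quantifies $e\in\mathbb N$ existentially and uses $2e-1$ in place of `lastEven`. When the thread acquires the lock, $z_1$ yields $q(c)\le q(e)$ and $z_2$ yields $q(e)\le q(c)$. Hence $e=c$, and the thread owns both cells fully. On release, it splits them according to $c+1$. No assignment is needed.

*Checking Consistency at the End.* Consider

$$\Pi_2=\mathtt{Init}\,\{\,\mathtt{Next}\{\mathtt{print}(0)\}\parallel\mathtt{Next}\{\mathtt{print}(0)\}\,\}$$

with a model that allows everything. Starting from empty output, we want to prove that the final output is $[0,0]$. This is the counter of Owicki and Gries in unary. Give each thread precondition $z^{1/3}$ and postcondition $\mathtt{emp}$, and use the invariant

$$(\mathtt{stdOut}\mapsto[\,]*z^{1/3})\ \vee\ (\mathtt{stdOut}\mapsto[0]*z^{2/3})\ \vee\ (\mathtt{stdOut}\mapsto[0,0]*z^{1}).$$

This derivation shows only that the invariant holds at the end. A second derivation ignores $z$ and frames it around the program, which shows that $z^1$ is available at the end. The conjunction of the two postconditions selects the last disjunct.

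*Discussion.* In the first example, a thread checks at every step that the invariant agrees with its local state. In the second, all threads share one cell, and there is a single check after termination. Refinement obligations arise at every block and cannot, in general, be postponed. This is why they can require linearly many cells.

## 3 Preliminaries: The Refinement Logic

We recall the logic of [1], which builds on Vafeiadis' presentation of CSL [5], and fix our class of programs.

### 3.1 States and Assertions

A state $(s,h)$ consists of a stack and a heap. A heap maps finitely many addresses to a permission in $(0,1]$ and a value. It is *normal* if all permissions are $1$. The sum $h\oplus h'$ adds permissions. It is defined, and the heaps are *compatible*, if their values agree and no permission exceeds $1$. We write $h\le h'$ if $h'=h\oplus f$ for some $f$.

The model has an initial condition $\mathit{Init}$ and a reflexive transition relation $\mathit{Next}$. Its variables, including $\mathtt{stdOut}$, are stored at ghost addresses, and $\mathrm{st}(h)$ is the tuple of their values in $h$.

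An assertion is any set of states that depends on finitely many variables, and all valid entailments may be used. Permission amounts may be expressions, as in Viper [6], whereas the grammar in [1] has only constant amounts. Values include addresses, rationals, and finite sequences of values.

### 3.2 Programs

Programs have the form

$$\Pi=\mathtt{Init}\,\{\,\mathtt{lock}\ L_1\,\{\cdots\mathtt{lock}\ L_\ell\,\{\,C_1\parallel\cdots\parallel C_n\,\}\cdots\}\,\},$$

where the threads are given by

$$\begin{aligned}C::={}&\mathtt{skip}\mid x:=E\mid C;C\mid\mathtt{if}\ E\ \{C\}\ \mathtt{else}\ \{C\}\mid\mathtt{while}\ E\ \{C\}\mid\mathtt{Next}\{A\}\\ \mid{}&\mathtt{with}\ L_j\ \mathtt{when}\ E\ \{\mathtt{Next}\{\mathtt{skip}\};C;\mathtt{Next}\{\mathtt{skip}\}\}.\end{aligned}$$

The body $A$ of a block is an atomic command built from `skip`, assignments, reads, writes, `new`, `free`, and `print` by sequencing and conditionals. The two empty blocks of a critical region are its *opening* and *closing marker*. Regions of the same lock are not nested. A variable modified by one thread occurs in no other. In $x:=[E]$ and $x:=\mathtt{new}(E)$, the variable $x$ does not occur in $E$.

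Heap commands are single steps in the semantics of [1]. Wrapping them in blocks and inserting markers introduces no variables, cells, or assignments.

A body *faults* if it reads without permission, writes, prints, or frees without full permission, or frees a ghost address. Allocation returns any non-ghost address outside the heap. Bodies have the usual *locality* property: if $A$ cannot fault on $h$, then it cannot fault on $h\oplus f$, and each result on $h\oplus f$ is a result on $h$ extended by $f$.

Given an initial stack, a *local state* $\alpha$ of a thread consists of its remaining command and the values of the variables it modifies. Unless the command is `skip`, the *next action* of $\alpha$ is a silent step (an assignment or control flow), an acquisition, a release, or a block. An acquisition can be performed only if its guard holds. We write $\alpha\leadsto\alpha'$ if zero or more actions other than blocks lead from $\alpha$ to $\alpha'$.

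### 3.3 Proof System

An environment $\Gamma$ assigns invariants $R_j$ to the locks $L_j$ and an invariant $G$ to the ghost lock $\mathcal G$. The invariant $G$ must contain a fixed positive amount of every model address. The refinement rules, with $o$ fresh, are

$$\frac{\Gamma,\mathcal G{:}G\vdash\{P\}\,C\,\{Q\}}{\Gamma\vdash\{(G\wedge\mathit{Init}(\mathrm{st}))*P\}\,\mathtt{Init}\{C\}\,\{G*Q\}}$$

$$\frac{\Gamma\vdash\{(G\wedge\mathrm{st}=o)*P\}\,A\,\{(G\wedge\mathit{Next}(o,\mathrm{st}))*Q\}}{\Gamma,\mathcal G{:}G\vdash\{P\}\,\mathtt{Next}\{A\}\,\{Q\}}.$$

We omit the initialization token of [1], which is present throughout the body of `Init`. The other rules are the small axioms, the control-flow rules, (Par), (Lock), (With), and the structural rules (Frame), (Cons), (Ex), (Disj), and (Conj). The last one requires the invariants in $\Gamma$ to be precise.

We read the rules with their standard side conditions. In particular, lock invariants mention no modified variables, and the variable in (Ex) is not free in the environment, command, or postcondition. Since ghost addresses are neither allocated nor freed, the postcondition for `new` and the precondition for `free` state that the address is not a ghost address.

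### 3.4 Correctness and Cost

Let $P$ be an assertion whose heaps are normal and contain the model addresses. We call its states *initial*.

**Definition 1 (Correctness).** The triple $(P,\Pi,Q)$ is *correct* if every initial state satisfies $\mathit{Init}(\mathrm{st})$ and, in every execution from an initial state,

- no block that is reached can fault or change the model state in violation of $\mathit{Next}$, and
- the final state, if there is one, satisfies $Q$. △

Fix ghost addresses $z_1,z_2,\dots$ that occur in no initial heap. Let $Z_k$ be the normal heap that stores $0$ at $z_1,\dots,z_k$, and also the assertion describing it. We identify the heaps below $Z_k$ with vectors in $[0,1]^k$, ordered coordinatewise.

**Definition 2 (Cost).** The *cost* of a correct triple is the least $k$ such that $\vdash\{P*Z_k\}\,\Pi\,\{Q*Z_k\}$. △

A correct program never accesses a spare cell, because that access would fault in an execution from $P$. Spare cells therefore do not affect its traces.

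## 4 Methodology and Formalization

We first reduce derivations to certificates. We then construct certificates for arbitrary correct triples and, with fewer cells, for postconditions. The proofs of Lemmas 1 and 2 are in the appendix.

### 4.1 Certificates

**Definition 3 (Local Safety).** Fix sets of heaps $G,R_1,\dots,R_\ell$ and a set $Q_i$ of pairs of a terminated local state and a heap. The *safe* pairs $(\alpha,h)$ of thread $i$ form the largest set whose members satisfy:

- **(S0)** If $\alpha$ has terminated, then $(\alpha,h)\in Q_i$.
- **(S1)** If a silent step leads to $\alpha'$, then $(\alpha',h)$ is safe.
- **(S2)** If acquiring $L_j$ leads to $\alpha'$, then $(\alpha',h\oplus r)$ is safe for every $r\in R_j$ compatible with $h$.
- **(S3)** If releasing $L_j$ leads to $\alpha'$, then $h=h'\oplus r$ for some $r\in R_j$ and safe $(\alpha',h')$.
- **(S4)** If the next action is a block and $g\in G$ is compatible with $h$, then the block cannot fault on $h\oplus g$. Each result has the form $(\alpha',h'\oplus g')$, where $g'\in G$, $\mathit{Next}(\mathrm{st}(g),\mathrm{st}(g'))$ holds, and $(\alpha',h')$ is safe. △

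Invariants and postconditions denote such sets once the unmodified variables are fixed.

**Lemma 1.** *For a thread $C$, we have $\Gamma\vdash\{P'\}\,C\,\{Q'\}$ iff, for every $(s,h)\models P'$, the pair $((C,s),h)$ is safe for the sets denoted by $\Gamma$ and $Q'$ at $s$. The derivation can be chosen without (Conj).*

**Definition 4 (Certificate).** A *$k$-certificate* for an initial state $(s,H)$ consists of sets $G,R_j,Q_i$ and a decomposition

$$H\oplus Z_k=g\oplus r_1\oplus\dots\oplus r_\ell\oplus h_1\oplus\dots\oplus h_n\oplus f,$$

where $g\in G$, $r_j\in R_j$, every heap in $G$ contains the model addresses, and every $((C_i,s),h_i)$ is safe. An *outcome* is a state whose heap is a defined sum

$$g'\oplus r'_1\oplus\dots\oplus r'_\ell\oplus h'_1\oplus\dots\oplus h'_n\oplus f$$

with $g'\in G$, $r'_j\in R_j$, and $(\alpha_i,h_i')\in Q_i$, and whose stack is $s$ updated with the values in $\alpha_1,\dots,\alpha_n$. △

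**Lemma 2.** *Let $(P,\Pi,Q)$ be correct, and let $Q'$ be an assertion.*

*(a) Suppose that every initial state has a $k$-certificate in which $f$ is empty, the heaps in $G$ own the model addresses fully, and all outcomes satisfy $Q'$. Then $\vdash\{P*Z_k\}\,\Pi\,\{Q'\}$ without (Conj).*

*(b) If $\vdash\{P*Z_k\}\,\Pi\,\{Q'\}$, then every initial state has a $k$-certificate. If the derivation avoids (Conj), the certificate can be chosen so that all outcomes satisfy $Q'$.*

### 4.2 Completeness

*Runs.* Fix a correct triple and an initial state. A global state consists of a local state for each thread, a normal heap, and a set of held locks. In a *move*, a thread proceeds along $\leadsto$ to its next block and executes it. An opening marker requires its lock to be free and makes it held. A closing marker frees it.

A *run* $w$ is a finite sequence of moves from the initial state. We denote the components of its last state by $\alpha_i(w)$, $H(w)$, and $\Lambda(w)$. The runs form a countable tree $T$. Every run is realized by an execution of $\Pi$: acquire each lock immediately before its opening marker, and release it immediately after its closing marker. Hence Definition 1 applies to runs.

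Let $w|i$ be the longest prefix of $w$ that ends with a move of thread $i$, or the empty run if there is none. Let $T_i=\{w|i:w\in T\}$.

**Definition 5 (Labeling).** A *$k$-labeling* assigns a vector $t_i(u)\in[0,1]^k$ to each $i$ and $u\in T_i$. With $t(w)=\sum_i t_i(w|i)$, we require for every run $w$ that all coordinates of $t(w)$ are at most $1/2$, and that

$$t_i(u)\le t(w)\quad\text{implies}\quad u=w|i.\tag{1}$$

△

**Lemma 3.** *If a correct triple has a $k$-labeling for every initial state, then $\vdash\{P*Z_{k+\ell}\}\,\Pi\,\{Q*Z_{k+\ell}\}$ without (Conj).*

*Proof.* Let $y_j$ be half of the cell $z_{k+j}$. Put $R_j=\{y_j\}$ and $G=\{g(w):w\in T\}$, where

$$g(w)=H(w)\oplus(Z_k-t(w))\oplus\bigoplus_{j=1}^{\ell}y_j\oplus\bigoplus_{L_j\in\Lambda(w)}y_j.$$

Let $X_i$ consist of the following pairs, for all $u\in T_i$ and $\alpha_i(u)\leadsto\alpha$. If the next action of $\alpha$ is the opening marker or the release of $L_j$, the pair is $(\alpha,t_i(u)\oplus y_j)$. Otherwise, it is $(\alpha,t_i(u))$. Let $Q_i$ be the terminated pairs of $X_i$. We show that $X_i$ satisfies Definition 3, so that its members are safe.

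(S0) holds by definition. (S1) to (S3) hold because an opening marker is the next action exactly after an acquisition, and a release exactly after a closing marker.

For (S4), suppose that $g(w)$ is compatible with the thread's heap. Then $t_i(u)\le t(w)$, so $u=w|i$ by (1), and thus $\alpha_i(w)\leadsto\alpha$. If the block opens $L_j$, compatibility at $z_{k+j}$ also gives $L_j\notin\Lambda(w)$. The block is therefore reached in an execution that extends $w$.

By correctness and locality, the block cannot fault. Each result comes from a move to some run $w'$, satisfies $\mathit{Next}$, and leaves the spare permissions unchanged. Since only thread $i$ has moved,

$$Z_k-t(w)+t_i(u)=Z_k-t(w')+t_i(w').$$

The result thus splits into $g(w')$ and the heap that $X_i$ prescribes for $\alpha_i(w')$. Here, an opening marker passes $y_j$ to the ghost lock, and a closing marker takes it back.

The empty run gives a decomposition of the initial heap with $f$ empty. Finally, consider an outcome built from $g(w)$ and vectors $t_i(u_i)$. By (1), $u_i=w|i$ for all $i$. Hence all threads terminate after $w$ with the given local values, and $\Lambda(w)$ is empty. The outcome's heap is $H(w)\oplus Z_{k+\ell}$, so it satisfies $Q*Z_{k+\ell}$ by correctness. Lemma 2(a) applies. ∎

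**Theorem 1 (Completeness).** *Every correct triple has cost at most $2n+\ell$. If $\Pi$ does not allocate and has no infinite execution from an initial state, the cost is at most $n+1+\ell$. Neither bound needs (Conj).*

*Proof.* By Lemma 3, it suffices to construct labelings.

For the first bound, choose an injection $q:T\to(0,\tfrac12)\cap\mathbb Q$. Let $t_i(u)$ be $q(u)$ in coordinate $2i-1$, let it be $\tfrac12-q(u)$ in coordinate $2i$, and $0$ elsewhere. No other thread uses these two coordinates. Thus $t_i(u)\le t(w)$ implies $q(u)=q(w|i)$, which proves (1).

For the second bound, every run has at most $n$ children, so $T$ is finite by König's lemma. Traverse $T$ depth first, and let $\mathrm{in}(u),\mathrm{out}(u)\in\{1,\dots,N\}$ be the times at which $u$ is entered and left. Put $\theta=1/(2n)$, number the coordinates $0,\dots,n$, and define

$$t_i(u)_0=\theta^{N+1-\mathrm{in}(u)},\qquad t_i(u)_i=\theta^{\mathrm{in}(u)},\qquad t_i(u)_j=\theta^{\mathrm{out}(u)}\quad(j\ne0,i).$$

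Every coordinate of $t(w)$ is at most $n\theta=\tfrac12$. Moreover, if $\theta^a$ is at most a sum of $n$ integer powers of $\theta$, then one of their exponents is at most $a$, because $n\theta^{a+1}<\theta^a$.

Suppose that $t_i(u)\le t(w)$. Coordinate $0$ gives $\mathrm{in}(u)\le\mathrm{in}(w|j)\le\mathrm{in}(w)$ for some $j$. In a coordinate $j\ge1$ of $t(w)$, the least exponent is $\mathrm{in}(w|j)$, since every prefix of $w$ is left after $w$ is entered. Hence

$$\mathrm{in}(w|i)\le\mathrm{in}(u)\qquad\text{and}\qquad\mathrm{in}(w|j)\le\mathrm{out}(u)\ \text{ for all }j.$$

Since $w=w|j$ for some $j$, we obtain $\mathrm{in}(u)\le\mathrm{in}(w)\le\mathrm{out}(u)$. So $u$ is a prefix of $w$. As $u\in T_i$, it is a prefix of $w|i$, and $\mathrm{in}(w|i)\le\mathrm{in}(u)$ forces $u=w|i$. ∎

In these proofs, the ghost lock keeps at least half of every spare cell. The spare cells could therefore be unobservable constants of the model itself, in compliance with Assumption 1 of [1].

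### 4.3 Postconditions

We now consider programs that need auxiliary state only for their postcondition.

**Definition 6 (Robustness).** For an initial state, let $K_1,\dots,K_n$ and $J$ be the least sets of local states and heaps such that

- $K_i$ contains the initial local state of thread $i$ and is closed under $\leadsto$,
- $J$ contains the initial heap, and
- executing the next block of any $\alpha\in K_i$ on any $H\in J$ yields results in $K_i\times J$.

A triple is *robust* if, for every initial state, none of these block executions can fault or violate $\mathit{Next}$. △

For example, a triple is robust if the model allows everything and the program accesses only fixed, initially allocated addresses, which it never frees.

**Theorem 2.** *Every correct and robust triple has cost at most $1$. It also has a derivation with two spare cells that avoids (Conj).*

*Proof.* Fix an initial state. The sets $K_i$ and $J$ are countable.

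*Logs.* There are $\ell+1$ *resources*: the heap, with contents in $J$, and the locks, with contents *free* or *held*. An *event* records a time in $\mathbb N$, a thread $i$, and a resource, together with one action from a local state in $K_i$ and the resource's content before and after. The action is a block with one of its results on a heap in $J$, an acquisition from *free* to *held*, or a release from *held* to *free*.

A *log* is a finite sequence of events with strictly increasing times. In a log of a resource, all events concern that resource, and each starts from the content left by its predecessor. In a log of a thread, all events belong to that thread, and each starts from the local state left by its predecessor, up to silent steps. Logs start from the initial content or local state.

Give the countably many events distinct weights from $\frac12,\frac14,\frac18,\dots$, and let $\delta(\lambda)<1$ be the total weight of a log $\lambda$. A finite set of events is determined by its total weight.

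*The certificate.* Let $b=1/(n+\ell+1)$. With one spare cell, put $\varphi(x)=b(1+x)$. With two, put $\varphi(x)=(b(1+x),b(1-x))$. Define

$$\begin{aligned}G&=\{H\oplus\varphi(\delta(\lambda)):\lambda\text{ is a log of the heap ending with content }H\},\\ R_j&=\{\varphi(\delta(\lambda)):\lambda\text{ is a log of }L_j\text{ ending with content free}\}.\end{aligned}$$

Let $X_i$ consist of the pairs $(\alpha,h)$ such that silent steps lead from the end of some log $\mu$ of thread $i$ to $\alpha$, and

$$h=\varphi(-\delta(\mu))+\sum_{L_j\text{ held in }\alpha}\varphi(\delta(\lambda_j))$$

for logs $\lambda_j$ of $L_j$ that end with *held*. Let $Q_i$ be the terminated pairs.

The set $X_i$ satisfies Definition 3. Only non-silent actions need an argument. For these, take a log $\lambda$ that accounts for the resource's heap, which the thread has either just received or already holds. Record the action as an event whose time exceeds all times in $\mu$ and $\lambda$, and append it to both. The sum $\varphi(-\delta(\mu))+\varphi(\delta(\lambda))$ does not change, so the permissions can be split as required. Robustness provides the remaining conditions of (S4). Empty logs give a decomposition of the initial heap with $f$ empty.

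*Outcomes.* An outcome comes with a log for every resource and every thread. Let $D$ be the total weight of the resource logs minus that of the thread logs. The outcome owns $1+bD$ of $z_1$ and, with two cells, $1-bD$ of $z_2$.

Suppose that $D=0$. Logs of distinct resources are disjoint, as are logs of distinct threads. So both families contain the same events. Sort these by time, breaking ties arbitrarily. Since times increase strictly within each log, the events of each thread and of each resource appear in the order of its log. By induction along the sorted list, each event starts from the current local state of its thread, up to silent steps, and from the current content of its resource. The list therefore describes a terminating execution of $\Pi$. By correctness, the outcome satisfies $Q*Z_k$.

With two cells, neither permission exceeds $1$, so $D=0$ in every outcome. Lemma 2(a) proves the second claim.

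With one cell, Lemma 2(a) yields

$$\vdash\{P*Z_1\}\,\Pi\,\{(\mathtt{true}*Z_1)\Rightarrow(Q*Z_1)\}.$$

Robustness also gives a $0$-certificate with $G=J$ in which threads and ordinary locks own nothing. By Lemma 2(a) and (Frame), $\vdash\{P*Z_1\}\,\Pi\,\{\mathtt{true}*Z_1\}$. The environment of both judgments is empty, so the precision condition is vacuous. The rules (Conj) and (Cons) prove the first claim. ∎

## 5 Optimality

The lower bounds in this section hold for arbitrary assertions, including those with irrational permission amounts.

### 5.1 Refinement Obligations

Let $n\ge2$. We use a model whose only variable is $\mathtt{stdOut}$, initially empty. Besides stuttering, it may append

- a pair $(i,c)$, where $c$ is the number of earlier pairs with first component $i$, or
- a number $j\in\{1,\dots,\ell\}$ that has not been printed before.

For $m\in\mathbb N\cup\{\infty\}$, let

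$$\mathit{Count}_i(m)=\mathtt{while}\ c_i<m\ \{\,\mathtt{Next}\{\mathtt{print}((i,c_i))\};\ c_i:=c_i+1\,\}.$$

The program $\Pi_{\mathrm{fin}}$ has no locks, and its threads are $\mathit{Count}_i(n+2)$. For $\Pi_\infty$, fix distinct non-ghost addresses $p_1,\dots,p_\ell$. Its thread $i$ uses allocation to make a nondeterministic choice:

```
Next{ x_i := new(0) }; Next{ free(x_i) };
if x_i = p_j {                       // one branch for each j = 1, ..., l
  with L_j when true {
    Next{skip}; Next{ print(j) }; while true {skip}; Next{skip} }
} else { Count_i(∞) }
```

The precondition is $\mathtt{stdOut}\mapsto[\,]\wedge\bigwedge_i c_i=0$, and the postcondition is $\mathtt{true}$. Both triples are correct. In particular, each $j$ is printed at most once because $L_j$ is never released.

*Positions.* Fix a $k$-certificate for either program, and let $r=r_1\oplus\dots\oplus r_\ell$. A *snapshot* consists of $g\in G$ and safe pairs $(\alpha_i,h_i)$ such that $g\oplus r\oplus h_1\oplus\dots\oplus h_n$ is defined. The certificate provides one.

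By (S1) and (S4), a silent step or block of one thread leads to another snapshot, in which only $g$ and that thread's pair change. The sum stays defined because a block changes only addresses that it owns fully or allocates. We choose allocated addresses outside the sum.

A *position* is a snapshot in which every thread is about to print in $\mathit{Count}_i$, the sum is below $(\mathtt{stdOut}\mapsto o)\oplus Z_k$, and $o$ contains exactly $c_i$ pairs of each thread $i$. Running all threads to their first such print gives a position. If $c_i+1<m$, we can *advance* thread $i$ by one iteration to another position.

**Lemma 4.** *In every position, $r,h_1,\dots,h_n$ are vectors. If thread $i$ has counter $c$ and heap $a$ in one position, and $a\le r+\sum_jh_j$ in another, then its counter is $c$ in the latter as well.*

*Proof.* By (S4), each $g\oplus h_i$ owns $\mathtt{stdOut}$ fully. Since $n\ge2$, neither $r$ nor any $h_j$ owns a part of it.

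Under the hypothesis, $a$ is compatible with the heap $g$ of the second position. Apply (S4) to this $g$ and thread $i$'s pair from the first position. It shows that appending $(i,c)$ to the output of the second position satisfies $\mathit{Next}$. Hence that output contains exactly $c$ pairs of thread $i$. ∎

**Theorem 3.** *For $n\ge2$ and $\ell\ge0$, the triple for $\Pi_\infty$ has cost exactly $2n+\ell$. The triple for $\Pi_{\mathrm{fin}}$ has cost exactly $n+1$.*

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, Lemma 2(b) turns a derivation with $k$ cells into a certificate. In a position, let $S_i=r+\sum_{j\ne i}h_j$. Advancing thread $i$ does not change $S_i$.

*The program $\Pi_{\mathrm{fin}}$.* Say that thread $i$ *leads* in a cell $z$ if $h_i(z)>S_i(z)$. At most one thread leads in each cell. Every thread with $c_i\le n$ leads somewhere, for otherwise $h_i\le S_i$, and advancing it would contradict Lemma 4.

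Suppose that $k\le n$. Advance thread $1$ through the counters $0,\dots,n$ while the other counters stay $0$. In each of these $n+1$ positions, all threads lead somewhere, so thread $1$ leads in exactly one cell. This cell is the same, say $z$, in two of the positions. Let $a$ and $a'$ be the heaps of thread $1$ there, with $a(z)\le a'(z)$. In all other cells, $a$ is at most $S_1$. Hence $a\le a'+S_1$, contradicting Lemma 4.

*The threads of $\Pi_\infty$.* From any position, advance thread $i$ repeatedly, and let $a^0,a^1,\dots$ be its heaps. By Lemma 4,

$$a^p\not\le a^q+S_i\qquad\text{for all }p\ne q.\tag{2}$$

Let $Y$ be the set of cells in which $S_i$ is zero. Let $\eta$ be the least positive coordinate of $S_i$, or $1$ if there is none. Cover $[0,1]^k$ by finitely many cubes of side $\eta$. One cube contains $a^p$ for infinitely many $p$.

For these indices, only cells in $Y$ can witness (2). The restrictions of their vectors to $Y$ are therefore pairwise incomparable. An antichain of vectors with at most one positive coordinate is finite. So some $a^p$ is positive in two cells of $Y$. Stop thread $i$ there.

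Do this for $i=1,\dots,n$ in turn. The two cells of thread $i$ differ from those of earlier threads, since $S_i$ is positive in the latter. We obtain $2n$ cells in which $r$ is zero.

*The locks of $\Pi_\infty$.* Suppose that $2r_j\le r$ for some $j$. Return to the initial snapshot, and let threads $1$ and $2$ allocate and free $p_j$ one after the other. Both then reach the acquisition of $L_j$, in a snapshot where $g\oplus(h_1\oplus r_j)\oplus(h_2\oplus r_j)$ is defined.

By (S2), both are safe after acquiring $L_j$ with heap $r_j$. By (S1) and (S4), we can run thread $1$ through its print and then do the same for thread $2$, with every block satisfying $\mathit{Next}$. But the second print of $j$ violates $\mathit{Next}$.

Hence every $j$ has a cell $z$ with $2r_j(z)>r(z)$. These $\ell$ cells are distinct, and $r$ is positive in them. Together with the cells of the threads, this gives $k\ge2n+\ell$. ∎

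### 5.2 Postconditions and the Conjunction Rule

Recall $\Pi_2$ from Sec. 2, with the model that allows everything. With precondition $\mathtt{stdOut}\mapsto[\,]$ and postcondition $\mathtt{stdOut}\mapsto[0,0]$, it forms a correct and robust triple.

**Theorem 4.** *This triple has cost exactly $1$. Without (Conj), it needs exactly two spare cells. In particular, (Conj) is not admissible.*

*Proof.* Theorem 2 gives the upper bounds.

We begin with an observation. Suppose that both threads are safe in their initial local states with heaps $h_1,h_2$, and that $g\oplus h_1\oplus h_2\le(\mathtt{stdOut}\mapsto[\,])\oplus Z_k$ for some $g\in G$. As in Lemma 4, $h_1$ and $h_2$ are vectors. Let $h_i'$ be the heap that thread $i$ keeps according to (S4) when it moves first. The other thread can still print, so $h_i'$ is a vector too. By (S0), it satisfies thread $i$'s postcondition.

*Without (Conj).* Let $k\le1$, so that vectors are totally ordered. By Lemma 2(b), a derivation gives a certificate whose outcomes all have output $[0,0]$. If $h_1'\le h_1$ and $h_2'\le h_2$, then $g\oplus h_1'\oplus h_2'\oplus f$ is an outcome with empty output.

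Otherwise, we may assume $h_1\le h_1'$. Run thread $1$ and then thread $2$. Replace thread $1$'s pair by its initial pair, which keeps the sum defined, and run it again. This gives an outcome with output $[0,0,0]$. Both cases are contradictions.

*With (Conj).* Let $k=0$, and let $H_0$ be the initial heap. We show by induction on derivations that, whenever $(s,h)$ satisfies the precondition, it also satisfies the postcondition. We claim this for judgments about $\Pi_2$ when $h\le H_0$, and for judgments about its body when $h\oplus g\le H_0$ for some $g$ with $(s,g)\models G$.

For (Par), Lemma 1 and the observation show that $h_1,h_2,h_1',h_2'$ are all empty, which proves the claim. The rule for `Init` and the five structural rules preserve it directly. Thus every derivable postcondition holds in the initial state, whereas $\mathtt{stdOut}\mapsto[0,0]$ does not. ∎

*Discussion.* When the model allows everything, the refinement rules are the ordinary CSL rules for sharing an invariant and using it in an atomic block. Theorems 2 and 4 are then statements about CSL with fractional permissions. The derivation in Sec. 2 uses only constant amounts, so the non-admissibility of (Conj) does not depend on our richer assertion language.

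## 6 Related Work

The logic we study is due to Bílý, Matheja, and Müller [1], who prove it sound. Its adaptation to Rust [7] preserves thread-local knowledge with guards, an additional kind of ghost resource. We determine what can be proved with permissions alone.

Owicki [3] proves completeness using auxiliary variables that record histories, and our runs and logs follow that pattern. Hostert et al. [4] prove completeness of Iris-based program logics, and Zhang et al. [8] prove completeness of logical atomicity for linearizability. These two results cover much richer languages than ours, but work in a logic with user-defined ghost state and ghost updates. For our class of programs, we show that neither is needed and give tight bounds on the resource that replaces them.

Fractional permissions are due to Boyland [9]. Relating a permission amount to a counter is familiar from permission accounting [10]. Jacobs and Piessens [11] verify the Owicki-Gries counter with fractions of ghost cells. There, the information is stored in the values of cells, which ghost code updates. In our proofs, the values never change.

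Hoenicke et al. [12] avoid auxiliary variables by assertions that relate several threads, and Farzan et al. [13] synthesize auxiliary counters. We keep thread-local assertions and add no counters to the program.

Gotsman et al. [14] show that CSL with imprecise invariants is sound if the conjunction rule is dropped. Theorem 4 shows that, with fractional permissions, dropping it loses derivable judgments even when imprecise invariants are allowed.

Our labelings represent a relation by coordinatewise comparison, as in the theory of order dimension [15]. The proof of Theorem 2 uses Lamport's logical clocks [16]. Its single final comparison of two sets of timestamped events is modeled on offline memory checking [17].

## 7 Conclusion

For programs with a fixed number of threads whose heap accesses and critical regions are marked by `Next` blocks, permissions to untouched cells can replace auxiliary variables. For $n\ge2$, refinement needs $2n+\ell$ cells in the worst case, and $n+1$ for terminating programs without locks and allocation. Postconditions of robust programs need one cell, or two without the conjunction rule.

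These results concern proving power, and we make no claim that the encodings suit automation. The optimal number of cells remains open for nonterminating finite-state programs and for terminating programs with locks.

## References

1. Bílý, A., Matheja, C., Müller, P.: Flexible refinement proofs in separation logic. arXiv preprint (2021)
2. Owicki, S., Gries, D.: Verifying properties of parallel programs: an axiomatic approach. Commun. ACM 19(5) (1976)
3. Owicki, S.: Axiomatic proof techniques for parallel programs. Ph.D. thesis, Cornell University (1975)
4. Hostert, J., Zhang, Z., Liu, P., Gregersen, S.O., Jung, R., Tassarotti, J.: Completeness of Iris-based program logics. In: ICFP (2026)
5. Vafeiadis, V.: Concurrent separation logic and operational semantics. In: MFPS (2011)
6. Müller, P., Schwerhoff, M., Summers, A.J.: Viper: a verification infrastructure for permission-based reasoning. In: VMCAI (2016)
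7. Bílý, A., Pereira, J.C., Schär, J., Müller, P.: Refinement proofs in Rust using ghost locks. arXiv:2311.14452 (2023)
8. Zhang, Z., Gregersen, S.O., Tassarotti, J.: Completeness of logical atomicity for linearizability in concurrent separation logic. arXiv:2607.11435 (2026)
9. Boyland, J.: Checking interference with fractional permissions. In: SAS (2003)
10. Bornat, R., Calcagno, C., O'Hearn, P., Parkinson, M.: Permission accounting in separation logic. In: POPL (2005)
11. Jacobs, B., Piessens, F.: Expressive modular fine-grained concurrency specification. In: POPL (2011)
12. Hoenicke, J., Majumdar, R., Podelski, A.: Thread modularity at many levels: a pearl in compositional verification. In: POPL (2017)
13. Farzan, A., Kincaid, Z., Podelski, A.: Proofs that count. In: POPL (2014)
14. Gotsman, A., Berdine, J., Cook, B.: Precision and the conjunction rule in concurrent separation logic. In: MFPS (2011)
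15. Dushnik, B., Miller, E.W.: Partially ordered sets. Amer. J. Math. 63 (1941)
16. Lamport, L.: Time, clocks, and the ordering of events in a distributed system. Commun. ACM 21(7) (1978)
17. Blum, M., Evans, W., Gemmell, P., Kannan, S., Naor, M.: Checking the correctness of memories. Algorithmica 12 (1994)
18. O'Hearn, P., Reynolds, J., Yang, H.: Local reasoning about programs that alter data structures. In: CSL (2001)

## A Proof of Lemma 1

Let $W(C,Q)$ hold in $(s,h)$ iff $((C,s),h)$ is safe for postcondition $Q$. This assertion depends only on the variables of $C$, $Q$, and $\Gamma$.

**Claim.** $\Gamma\vdash\{P\}\,C\,\{Q\}$ iff $P$ entails $W(C,Q)$, and the derivation can avoid (Conj).

*Bodies of blocks.* Let $\mathrm{wlp}(A,Q)$ state that $A$ cannot fault and that all its results satisfy $Q$. The sequential rules are sound for $\mathrm{wlp}$, with locality justifying (Frame). For heap commands, $\mathrm{wlp}$ is as follows:

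| Command | Weakest precondition |
|---|---|
| $[E]:=E'$ | $E\mapsto\_\ *\ (E\mapsto E'\mathbin{-\!\!*}Q)$ |
| $x:=[E]$ | $\exists y,\rho.\ E\overset{\rho}{\mapsto}y\ *\ (E\overset{\rho}{\mapsto}y\mathbin{-\!\!*}Q[x:=y])$, with $\rho$ a positive rational |
| $x:=\mathtt{new}(E)$ | $\forall\text{ non-ghost }y.\ y\mapsto E\mathbin{-\!\!*}Q[x:=y]$ |
| $\mathtt{free}(E)$ | $E\text{ is non-ghost}\wedge(E\mapsto\_\ *\ Q)$ |
| $\mathtt{print}(E)$ | $\exists y.\ \mathtt{stdOut}\mapsto y\ *\ (\mathtt{stdOut}\mapsto y\mathbin{+\!\!+}[E]\mathbin{-\!\!*}Q)$ |

As in [18], each is derived by framing the wand, or $Q$ in the case of `free`, around the small axiom and applying (Cons) and (Ex). By induction on $A$, the triple $\{\mathrm{wlp}(A,Q)\}\,A\,\{Q\}$ is derivable without (Conj).

*Equations for $W$.* The predicate $W$ is monotone in $Q$. Definition 3 gives the usual equations for `skip`, assignments, and conditionals, as well as

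$$\begin{aligned}W(C_1;C_2,Q)&=W(C_1,W(C_2,Q)),\\ W(\mathtt{with}\ L_j\ \mathtt{when}\ E\ \{C\},Q)&=E\Rightarrow\big(R_j\mathbin{-\!\!*}W(C,Q*R_j)\big),\\ W(\mathtt{Next}\{A\},Q)&=\forall o.\ (G\wedge\mathrm{st}=o)\mathbin{-\!\!*}\mathrm{wlp}\big(A,(G\wedge\mathit{Next}(o,\mathrm{st}))*Q\big).\end{aligned}$$

The last equation restates (S4). The first two follow by coinduction in both directions. A sequence has the actions of $C_1$ until $C_1$ terminates, followed by a silent step to $C_2$. An entered region has the actions of its body, followed by a release.

Furthermore, $W(\mathtt{while}\ E\ \{C\},Q)$ is the weakest $I$ such that $I\wedge E$ entails $W(C,I)$ and $I\wedge\neg E$ entails $Q$. It has these properties by unfolding. Conversely, given such an $I$, take the pairs at the loop head or test that satisfy $I$, those inside the body that are safe for $I$, and the terminated ones that satisfy $Q$. This set satisfies Definition 3.

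*From derivations to safety.* We use induction on the derivation. The syntax-directed rules follow from the equations, monotonicity, and soundness for $\mathrm{wlp}$. The rules (Cons) and (Disj) follow from monotonicity. For (Ex), $W$ does not depend on the quantified variable.

For (Frame), fix a heap $f$ that satisfies the frame assertion. By locality, the defined pairs $(\alpha,h\oplus f)$ with $(\alpha,h)$ safe satisfy Definition 3 for the framed postcondition.

For (Conj), precision makes the splits in (S3) and (S4) unique. The pairs that are safe for both postconditions therefore satisfy Definition 3 for their conjunction.

*From safety to derivations.* We derive $\{W(C,Q)\}\,C\,\{Q\}$ by induction on $C$. In each case, the equations give the premises of the corresponding rule, up to (Cons). For a loop, the invariant is $W$ of the loop. For a block, we use the derivation for $\mathrm{wlp}$ above. A final application of (Cons) completes the proof. ∎

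## B Proof of Lemma 2

**Claim (a).** The given certificates combine into one derivation without (Conj).

Let $V$ be the finite set of variables of $P$, $\Pi$, and $Q'$. We identify initial states that have the same heap and agree on $V$. Each can then be encoded by a value. Choose a certificate for each, and a fresh variable $v$.

We define assertions $G,R_j,P_i,Q_i$. Each states that $v$ encodes an initial state that agrees with the current stack on the unmodified variables of $V$. In addition, $G$, $R_j$, and $Q_i$ state membership in the corresponding set of that state's certificate. The assertion $P_i$ states that the variables modified by thread $i$ have their initial values and that the heap is $h_i$.

Lemma 1 gives $\Gamma\vdash\{P_i\}\,C_i\,\{Q_i\}$. The invariants mention no modified variables, and $P_i,Q_i$ mention none that another thread modifies. So (Par), (Lock), and the rule for `Init` apply.

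Every state of $P*Z_k$ satisfies the resulting precondition for some value of $v$, by the certificate's decomposition and Definition 1. Every state of the resulting postcondition agrees with an outcome on $V$ and the heap, and thus satisfies $Q'$. We conclude by (Cons) and (Ex).

**Claim (b).** A derivation yields a certificate, whose outcomes satisfy the postcondition if (Conj) is not used.

We prove this by induction for all judgments $\Gamma\vdash\{P'\}\,D\,\{Q'\}$ and states $(s,h)\models P'$, where $D$ is $\Pi$, one of its lock declarations or parallel compositions, or a thread. A certificate for $D$ splits $h$ among the threads of $D$, the locks declared in $D$, and a frame. Outcomes are formed from these components. Locks declared outside $D$ use the sets denoted by $\Gamma$ at $s$.

For a thread, Lemma 1 gives a certificate with an empty frame. Otherwise, we consider the last rule.

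- *(Par).* Split $h$ according to the precondition, and combine the two certificates by adding their frames. An outcome splits into outcomes of the two sides. Neither postcondition depends on variables modified by the other side.
- *(Lock) and `Init`.* Split off the heap that satisfies the invariant, and apply the hypothesis to the rest. The invariant denotes the same set at the stack of every outcome.
- *(Frame).* Add the framed heap to $f$. The frame assertion mentions no modified variables.
- *(Ex).* Apply the hypothesis to a stack that provides the witness. The variable is not free in $\Gamma$, $D$, or $Q'$.
- *(Cons) and (Disj).* Use a premise whose precondition holds.
- *(Conj).* Use either premise. Nothing is claimed about outcomes in this case. ∎
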